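# Optimal covariance inequalities for joint densities of positively and negatively associated random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $d$ positively or negatively associated random variables whose densities are bounded by 1 and whose covariances have absolute sum at most $\gamma$. Suppose that the difference between the joint density and the product of the marginal densities is 1-Lipschitz. We find the best power of $\gamma$ in a uniform bound for this difference as $\gamma\to0$. For $d=2$ the known exponent $1/5$ is optimal. For $d\ge3$ the exponent $1/(d+3)$ given by characteristic functions is not: the right one is $1/(d+2)$, up to a logarithmic factor. For $d=3$ the exact order is $\big(\gamma\log(1/\gamma)/\log\log(1/\gamma)\big)^{1/5}$. An application to concentration functions is given.

*Mathematics Subject Classification:* 60E15, 62H20.
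*Key words and phrases:* association, Hoeffding covariance, joint density, concentration function.

## 1. Introduction

Associated random variables (r.v.'s) with small covariances are nearly independent. We ask how nearly, when the distance is measured between densities.

A vector $X=(X_1,\dots,X_d)$ is *positively associated* (PA) if $\operatorname{Cov}(F(X),G(X))\ge0$ for all bounded, coordinatewise nondecreasing $F,G$ (Esary, Proschan and Walkup [4]). It is *negatively associated* (NA) if this covariance is nonpositive whenever $F$ and $G$, in addition, depend on disjoint sets of coordinates (Joag-Dev and Proschan [6]). Put
$$H_{ij}(s,t)=\operatorname{Cov}\big(1_{\{X_i>s\}},1_{\{X_j>t\}}\big),\qquad \Gamma(X)=\sum_{i<j}\iint|H_{ij}(s,t)|\,ds\,dt .$$
For a PA or NA vector, $\Gamma(X)$ is the sum of the absolute Hoeffding covariances. It equals $\sum_{i<j}|\operatorname{Cov}(X_i,X_j)|$ if second moments exist (cf. [7]).

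Let $f$ and $f_i$ denote the joint and marginal densities, and let $\widetilde f(x)=f(x)-\prod_i f_i(x_i)$. We shall use the conditions
$$\|f_i\|_\infty\le M,\qquad i=1,\dots,d, \tag{1}$$
$$|\widetilde f(x)-\widetilde f(y)|\le L\sum_i|x_i-y_i|,\qquad x,y\in\mathbb R^d. \tag{2}$$

For quadrant dependent pairs, Matuła [8] bounded $\sup|H_{12}|$ by a multiple of $\Gamma^{1/3}$ under (1), and $\sup|\widetilde f|$ by a multiple of $\Gamma^{1/9}$ under (1) and (2). The optimal form of the first inequality was studied by Demichev [3]. Our subject is the second.

Roussas [12] obtained the exponent $1/5$ for pairs from an Esseen-type inequality for densities. A multivariate inequality of that type is due to Prakasa Rao [11]. Together with Newman's inequality for characteristic functions [9], [10], this method yields the exponent $1/(d+3)$; see [5, Lemma 6.5] for such a computation with $d=4$. The covariance inequality for Lipschitz functions [2, Theorem 1.5.3] leads to the same exponent. Both methods bound the effect of dependence on a smoothed cube of side $h$ by a multiple of $\Gamma/h^2$.

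We show that for $d\ge3$, under (1), one power of $h$ can be saved at the price of the factor $\lambda(Mh)$, where
$$\lambda(t)=\min\{n\in\mathbb N:\ n\ge2,\ n^nt\ge1\}.$$
The function $\lambda$ is nonincreasing, and $\lambda(t)\sim\log(1/t)/\log\log(1/t)$ as $t\to0$. The resulting density inequality has exponent $1/(d+2)$. We then construct PA and NA vectors which show that this exponent cannot be raised, and that for $d=3$ the factor $\lambda$ is exactly right. Whether a logarithmic factor is needed for $d\ge4$ is left open.

Throughout, $C$ and $c$ are positive constants depending only on $d$. We put $\varepsilon=1$ in the PA case and $\varepsilon=-1$ in the NA case. Boxes and cubes have sides parallel to the axes.

## 2. Inequalities

Write $Q_h(x)=\prod_i(x_i,x_i+h]$ and
$$\Psi_h(x)=P(X\in Q_h(x))-\prod_iP(x_i<X_i\le x_i+h).$$

**Theorem 1.** *Let $d\ge3$, and let $X$ be a PA or NA vector satisfying (1) and $\Gamma(X)\le\gamma$, where $\gamma>0$. If $T$ is uniformly distributed on a cube of side $h$, then*
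$$E|\Psi_h(T)|\le C\,\frac{M\gamma\,\lambda(Mh)}{h}. \tag{3}$$

Replacing $X$ by $MX$, we may assume that $M=1$. We first prove two lemmas for $d=3$, in which $(i,j,k)$ is any permutation of $(1,2,3)$. They concern the third order Hoeffding kernel (cf. [1])
$$K(x)=\varepsilon\,E\prod_{i=1}^3\big(1_{\{X_i>x_i\}}-P(X_i>x_i)\big).$$
Both $K$ and $H_{ij}$ tend to 0 when one argument tends to $\pm\infty$, uniformly in the others.

A *staircase* in the plane $\{x_k=z\}$ is a polygonal line along which $x_i$ is nondecreasing and $x_j$ is nonincreasing. It has finitely many edges, all parallel to the axes, and the first and last are half-lines. Let $U$ be the open increasing set in the variables $(x_i,x_j)$ that it bounds. A corner is *outer* if $U$ locally fills one quadrant around it, and *inner* if $U$ fills three. An edge $\{x_i=s,\ x_j\in J\}$ has *weight* $P(X_j\in J)|H_{ik}(s,z)|$, and likewise with $i$ and $j$ interchanged.

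**Lemma 1.** *For every staircase,*
$$0\le\varepsilon\operatorname{Cov}\big(1_U(X_i,X_j),1_{\{X_k>z\}}\big)=\sum_{\text{outer}}K-\sum_{\text{inner}}K+\sum_{\text{edges}}\text{weight}. \tag{4}$$

PROOF. The inequality is the dependence assumption. For a quadrant $U=(s,\infty)\times(t,\infty)$, expanding the product of indicators shows that the middle expression equals the value of $K$ at the corner plus
$$P(X_j>t)|H_{ik}(s,z)|+P(X_i>s)|H_{jk}(t,z)| .$$
If the first and last corners are outer, $1_U$ is the sum of the indicators of such quadrants over the outer corners, minus the same sum over the inner corners. Collecting terms gives (4). The other cases follow by moving the first or last half-line to $-\infty$. □

The two staircases whose only corner is $x$ give
$$|K(x)|\le|H_{ik}(x_i,x_k)|+|H_{jk}(x_j,x_k)|. \tag{5}$$
To do better we use random staircases whose steps grow geometrically.

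Fix $h>0$, put $n=\lambda(h)$, and let $R\ge n$ be a number to be chosen later. For $\ell\ge h$ let $\xi_1,\dots,\xi_n$ be independent, with $\xi_m$ uniform on $[R^m\ell,2R^m\ell]$. Starting from $p_0=x$, obtain $p_m$ from $p_{m-1}$ as follows: for odd $m$ change the $i$-th coordinate to $x_i+\xi_m$, and for even $m$ change the $j$-th coordinate to $x_j-\xi_m$. Join $p_0,\dots,p_n$ by segments, and add the half-line from $p_n$ in the direction that the next step would take.

We call this path the *direct tail* from $x$ along axis $i$. Its reflection in the point $x$ is the *reversed tail*. The *cost* of a tail is the sum of $|K|$ over its $n$ vertices other than $x$, plus the weights of its edges. Let $D^\ell_{ik}(x)$ be the sum of the mean costs of the two tails.

The direct tails along axes $i$ and $j$ form a staircase with an outer corner at $x$. The reversed tails form one with an inner corner there. Hence (4) gives
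$$|K(x)|\le D^\ell_{ik}(x)+D^\ell_{jk}(x). \tag{6}$$
Next let $y$ be obtained from $x$ by adding $t>0$ to the $j$-th coordinate. The segment $[x,y]$, the direct tail from $x$ and the reversed tail from $y$, both along axis $i$, form a staircase. Its corner $x$ is outer and its corner $y$ is inner. Since $\|f_j\|_\infty\le1$, we get
$$K(y)-K(x)\le t\,|H_{ik}(x_i,x_k)|+D^\ell_{ik}(x)+D^\ell_{ik}(y). \tag{7}$$

**Lemma 2.** *One can choose $R\ge n$ so that $ED^h_{ik}(T)\le Cn\gamma/h$ whenever $i\ne k$ and $T$ is uniform on a cube of side $h$.*

PROOF. The constants in this proof do not depend on $R$. Let $\Phi(b_1,b_2,b_3)$ be the supremum of the mean of $|K|$ over all boxes with these side lengths, in any order. Covering a box by smaller boxes gives
$$\Phi(b_1',b_2',b_3')\le8\,\Phi(b_1,b_2,b_3)\quad\text{if } b_i'\ge b_i\text{ for all } i. \tag{8}$$
Put
$$N=\sup_{b\ge h}b\,\Phi(b,b,b),\qquad W=R\gamma+\frac{nN}{R}.$$
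By (5), $N\le\gamma/h<\infty$. Also put $\eta_k(z)=\sum_{i\ne k}\int|H_{ik}(s,z)|\,ds$, so that $\int\eta_k\le\gamma$.

*Step 1: the cost of a tail.* Let $T_i$ be fixed, and let $T_j,T_k$ be independent and uniform on intervals of lengths $b_j,b_k$. We claim that
$$ED^\ell_{ik}(T)\le\frac{4R\gamma}{b_k}\Big(1+\frac{\ell}{b_j}\Big)+2\Phi(R\ell,b_j,b_k)+2\sum_{m=2}^n\Phi(R^m\ell,R^{m-1}\ell,b_k). \tag{9}$$
The terms with $\Phi$ account for the vertices. Indeed, $p_1$ is uniform on a box of the indicated size, and so is $p_m$ for $m\ge2$ when $T_j$ is given.

The first edge of a tail has weight at most $2R\ell|H_{jk}(T_j,T_k)|$, whose mean is at most $2R\ell\gamma/(b_jb_k)$. Now condition on $T$. For $2\le m\le n$, the $m$-th edge has length at most $2R^m\ell$. Its constant coordinate within the plane is uniform on an interval of length $R^{m-1}\ell$. Its mean weight is therefore at most $2R$ times the integral of $|H_{ik}(\cdot,T_k)|$ or $|H_{jk}(\cdot,T_k)|$ over that interval. The same holds for the half-line, because $R^n\ell\ge1$.

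The intervals belonging to the same axis are disjoint. So these edges together contribute at most $2R\eta_k(T_k)$, whose mean is at most $2R\gamma/b_k$. This proves (9). In particular, by (8),
$$ED^\ell_{ik}(T)\le\frac{8R\gamma+16nN}{\ell}\le\frac{16RW}{\ell}\qquad\text{if } b_j,b_k\ge\ell\ge h. \tag{10}$$

*Step 2: flat boxes.* We show that
$$\Phi(b,\ell,\ell)\le C\Big(\frac\gamma b+\frac{RW}{\ell}\Big),\qquad b,\ell\ge h. \tag{11}$$
By symmetry it suffices to take $T$ uniform on a box with sides $b,\ell,\ell$ in this order. Let $V_m$, $m\ge1$, be uniform on $[2^m\ell,2^{m+1}\ell]$, independent of each other and of $T$. Put $y_0=T$. Obtain $y_m$ from $y_{m-1}$ by changing the second coordinate to $T_2+V_m$ for odd $m$, and the third to $T_3+V_m$ for even $m$. Then
$$-K(T)=\sum_{m\ge1}\big(K(y_m)-K(y_{m-1})\big).$$
Apply (7) to the $m$-th difference, with $i=1$, with $j$ the coordinate that changes, and with $\ell_m=\max(1,2^{m-2})\ell$ in place of $\ell$. Here $t\le2^{m+1}\ell$.

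For $m=1$ the term containing $H$ has mean at most $4\gamma/b$. For $m\ge2$, given $T$, the second argument of $H_{1k}$ is uniform on an interval of length $2^{m-1}\ell$. The intervals with the same $k$ are disjoint, so these terms have total mean at most $4E\eta_1(T_1)\le4\gamma/b$.

The laws of $y_{m-1}$ and $y_m$ are mixtures of laws to which (10) applies at scale $\ell_m$. Thus the terms containing $D$ have total mean at most $\sum_m32RW/\ell_m=96RW/\ell$.

We have bounded the mean of the negative part of $K(T)$. The path with $-V_m$ in place of $V_m$ bounds that of the positive part in the same way, and (11) follows.

*Step 3: cubes.* Let $b\ge h$. By (11),
$$\Phi(b,R^mb,R^mb)\le C(\gamma+R^{1-m}W)/b,\qquad m\ge1. \tag{12}$$
Use (9) with $\ell=b_j=b$ and $b_k\ge b$. By (8), (12) and $n\gamma\le R\gamma\le W$,
$$ED^b_{ik}(T)\le CW/b+2\Phi(Rb,b,b_k). \tag{13}$$
First take $b_k=Rb$. The last term is at most $CW/b$ by (12), so (6) gives $\Phi(b,b,Rb)\le CW/b$. Insert this into (13) with $b_k=b$. For $T$ uniform on a cube of side $b$ we obtain
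$$ED^b_{ik}(T)\le CW/b. \tag{14}$$
By (6) again, $N\le C_0W$ with an absolute constant $C_0\ge1$. Choose $R=2C_0n$. Then $W\le R\gamma+W/2$, so $W\le4C_0n\gamma$. Now (14) with $b=h$ proves the lemma. □

PROOF OF THEOREM 1. We use Newman's device of dominating a function by a monotone one (cf. [10]). Fix $x\in\mathbb R^d$ and $z\in\{x_d,x_d+h\}$, and put $Q'=\prod_{i<d}(x_i,x_i+h]$.

For each $i<d$ choose $j=j(i)<d$ different from $i$; this is possible since $d\ge3$. For $s\in\{x_i,x_i+h\}$ consider the triple $(X_i,X_j,X_d)$ and the staircase formed by the two direct tails from $p=(s,x_j,z)$, with $\ell=h$. Let $U_{i,s}$ be its increasing set, and put
$$G(y)=\sum_{i<d}\sum_s1_{U_{i,s}}(y_i,y_{j(i)}).$$
The first edge of each tail is longer than $h$. Thus $1_{U_{i,s}}(y_i,y_j)=1_{\{y_i>s\}}$ whenever $x_j<y_j\le x_j+h$. Every jump of $1_{Q'}$ along a line parallel to an axis is therefore matched by a jump of $G$, and both functions $G\pm1_{Q'}$ are nondecreasing. With $X'=(X_1,\dots,X_{d-1})$, it follows that
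$$\big|\operatorname{Cov}(1_{Q'}(X'),1_{\{X_d>z\}})\big|\le\varepsilon\operatorname{Cov}(G(X'),1_{\{X_d>z\}}).$$
Average over the tails. By (4) and (6), each summand of $G$ contributes at most $2D^h_{id}(p)+2D^h_{jd}(p)$. When $x=T$, the point $p$ is uniform on a cube of side $h$. By Lemma 2 the left-hand side then has mean at most $C\gamma\lambda(h)/h$.

Let $\Psi'_h$ be the function $\Psi_h$ for $X'$. We have
$$\Psi_h(x)=\operatorname{Cov}\big(1_{Q'}(X'),1_{\{x_d<X_d\le x_d+h\}}\big)+P(x_d<X_d\le x_d+h)\,\Psi'_h(x_1,\dots,x_{d-1}).$$
The first term has just been estimated. If $d=3$, then $\Psi_h'$ is a signed sum of four values of $H_{12}$, so the second term has absolute mean at most $h\cdot4\gamma/h^2$. If $d>3$, we bound the probability by 1 and use induction. □

We pass from cubes to densities by the averaging argument of [8, Theorem 3].

**Theorem 2.** *Let $d\ge3$, and let $X$ be a PA or NA vector with a joint density, satisfying (1), (2) and $\Gamma(X)\le\gamma$, where $L,\gamma>0$. Then*
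$$\sup_x|\widetilde f(x)|\le C\Big(L^{d+1}M\gamma\,\lambda\big(M^{d+3}\gamma/L\big)\Big)^{1/(d+2)}. \tag{15}$$

PROOF. Let $T$ be uniform on $Q_h(x)$. Since $\Psi_h(T)$ is the integral of $\widetilde f$ over $Q_h(T)$, condition (2) gives
$$|\widetilde f(x)|\le2dLh+h^{-d}E|\Psi_h(T)|. \tag{16}$$
Put $t=M^{d+3}\gamma/L$ and define $h$ by $Mh=(t\lambda(t))^{1/(d+2)}$. Then $Mh\ge\min(t,1)$, so $\lambda(Mh)\le\lambda(t)$. Now (3) and (16) give (15). □

*Remark 1.* For $d=2$ we have $E|\Psi_h(T)|\le4\gamma/h^2$. Hence (16) yields
$$\sup|\widetilde f|\le8L^{4/5}\gamma^{1/5}, \tag{17}$$
which has the exponent found by Roussas [12].

## 3. Examples

Let $\Theta_d(\gamma)$ be the supremum of $\sup|\widetilde f|$ over all PA vectors in $\mathbb R^d$ satisfying (1) and (2) with $M=L=1$, and $\Gamma(X)\le\gamma$.

**Theorem 3.** *For all sufficiently small $\gamma>0$,*
$$
\begin{aligned}
c\,\gamma^{1/5}&\le\Theta_2(\gamma)\le C\gamma^{1/5},\\
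c\,(\gamma\lambda(\gamma))^{1/5}&\le\Theta_3(\gamma)\le C(\gamma\lambda(\gamma))^{1/5},\\
c\,\gamma^{1/(d+2)}&\le\Theta_d(\gamma)\le C(\gamma\lambda(\gamma))^{1/(d+2)},\qquad d\ge4 .
\end{aligned}
$$
*The same holds with NA in place of PA.*

The upper bounds are (15) and (17). For the lower bounds we perturb a discrete product law and then smooth it.

Let $r>0$ be small and let $S=\{\pm1,\dots,\pm s\}$. Let $\rho$ be a symmetric probability on $S$ with all atoms at least $r$ and with $\rho(s)\ge1/4$. Write $\delta_v$ for the unit mass at $v$, and put
$$g_m=\delta_m-\delta_{-m},\qquad e=g_s,\qquad P_0=\rho^{\otimes d}.$$
We consider laws $P=P_0+\nu$, where $\nu$ is a signed measure of total mass zero on $S^d\cup\{\mathbf 0\}$. Its total variation is $\|\nu\|$, and $\nu(F)$ denotes an integral.

In the sequel $F,G$ are nondecreasing $\{0,1\}$-valued functions on $(S\cup\{0\})^d$. It suffices to check PA and NA on such functions. Put $F_0=F-P_0(F)$ and $\Delta F=F(\mathbf 1)-F(-\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. Then
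$$\operatorname{Cov}_P(F,G)=\operatorname{Cov}_{P_0}(F,G)+\nu(F_0G_0)-\nu(F)\nu(G). \tag{18}$$
Let $e_i(F)\ge0$ be the integral of $F$ against the product measure with $e$ in place $i$ and $\rho$ elsewhere. Moving the coordinates one at a time from $-s$ to $s$ shows that
$$\sum_ie_i(F)\ge4^{-d}\quad\text{if $F$ is not constant.} \tag{19}$$
Call $F,G$ *separated* if neither is constant and their restrictions to $S^d$ depend on disjoint sets of coordinates. In that case the first term on the right of (18) vanishes.

**Lemma 3.** *Suppose that $\|\nu\|\le4^{-d-2}r^{d-1}$ and that $\varepsilon\operatorname{Cov}_P(F,G)\ge0$ for all separated $F,G$. Then $P$ is PA if $\varepsilon=1$, and NA if $\varepsilon=-1$.*

PROOF. The NA case is immediate. For the PA case, let $A,B$ be the sets of coordinates on which $F,G$ depend on $S^d$. We may assume that $A\cap B\neq\emptyset$.

For some value of the coordinates in $A\setminus B$, the function $F$ is not constant in those of $A\cap B$. Moving the latter one at a time from $-s$ to $s$, we find $i\in A\cap B$ with $e_i(F)\ge4^{1-d}r^{|A\setminus B|}$. Also $e_i(G)\ge r^{|B|-1}$, because $G$ depends on coordinate $i$.

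Independent r.v.'s are PA [4], so conditioning on coordinate $i$ gives
$$\operatorname{Cov}_{P_0}(F,G)\ge\operatorname{Cov}_{P_0}\big(E_{P_0}(F|z_i),E_{P_0}(G|z_i)\big)\ge\rho(s)^2e_i(F)e_i(G)\ge4^{-d-1}r^{d-1}.$$
The other two terms on the right of (18) have absolute sum at most $2\|\nu\|$. □

We now describe the smoothing. Let $Z$ have law $P$. Put $q(v)=\rho(v)$ for $v\in S$, and $q(0)=a\in[0,r]$. We take $a=0$ when $\mathbf 0$ carries no mass. In all our examples $P(Z_i=v)\le q(v)$ for every $v$.

Take adjacent intervals $I_v$ of lengths $2q(v)$, in the order of $v$, with union symmetric about 0. Let $\mu(v)$ be the midpoint of $I_v$, and put
$$X_i=\mu(Z_i)+q(Z_i)Y_i .$$
Here the $Y_i$ are independent of each other and of $Z$, with density $\cos^2(\pi y/2)$ on $[-1,1]$. The r.v. $X_i$ is nondecreasing in $Z_i$ and in $Y_i$. Adjoining independent r.v.'s and taking nondecreasing functions of disjoint groups both preserve PA and NA (see [4], [6]). So $X$ inherits either property from $Z$.

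Condition (1) holds with $M=1$, and for $i\ne j$
$$\operatorname{Cov}(X_i,X_j)=\nu\big(\mu(z_i)\mu(z_j)\big)-\nu\big(\mu(z_i)\big)\,\nu\big(\mu(z_j)\big). \tag{20}$$
On the cell $\prod_iI_{z_i}$, the function $\widetilde f$ is a product of squared cosines, vanishing on the boundary, multiplied by
$$\frac{P(Z=z)-\prod_iP(Z_i=z_i)}{\prod_iq(z_i)}. \tag{21}$$
Consequently, if $a\in\{0,r\}$ and $\sup|\widetilde f|\le r/2$, then (2) holds with $L=1$.

PROOF OF THEOREM 3. *The case $d=2$.* Take $s=2$, $\rho(1)=r$ and $\nu=\frac12\varepsilon r^3g_1\otimes g_1$. For separated $F,G$ the covariance is $\frac12\varepsilon r^3\Delta F\Delta G$, so Lemma 3 applies for small $r$. By (20) and (21), $\sup|\widetilde f|=r/2$ and $\Gamma(X)=2r^5$. It remains to take $r=(\gamma/2)^{1/5}$.

*The case $d=3$.* Let $n=\lambda(r)-1$. For small $r$ we have $n\ge8$ and $n^nr<1$. Take $s=n+1$ and $\rho(m)=rn^{m-1}$ for $1\le m\le n$. These atoms sum to at most $2/n$, so $\rho(s)\ge1/4$.

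Define a signed measure $\sigma=\sigma_0+\sigma_1+\sigma_2$ of total mass zero on $S^2$ by
$$
\begin{aligned}
\sigma_0&=\sum_{m=1}^{n-1}\big(\delta_{(m+1,-m)}-\delta_{(m,-m-1)}\big),\\
\sigma_1&=\sum_{m=1}^{n-1}\frac{g_m\otimes\rho+\rho\otimes g_m}{\rho(m+1)},\\
\sigma_2&=(\delta_1+\delta_n+8\rho)\otimes e+e\otimes(\delta_{-1}+\delta_{-n}+8\rho).
\end{aligned}
$$
It has three properties.

(a) *For every nondecreasing indicator $G$ on $S^2$ we have $\sigma(G)\ge(n-1)\Delta G$.*

Every summand in the three definitions is nonnegative on $G$. Suppose that $G(1,1)=1$ and $G(-1,-1)=0$, and fix $m<n$. If $G(m+1,-m)=0$, then $(\rho\otimes g_m)(G)\ge\rho(m+1)$, because $G(m+1,m)=1$. If $G(m,-m-1)=1$, then $(g_m\otimes\rho)(G)\ge\rho(m+1)$, because $G(-m,-m-1)=0$. Otherwise the $m$-th summand of $\sigma_0$ gives 1. So each $m$ contributes at least 1.

(b) *If $u\ge0$, and $v$ is nondecreasing with $\int v\,d\rho=0$, then $\sigma(u\otimes v)\ge0$ and $\sigma(v\otimes u)\ge0$.*

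We have $|v|\le e(v)$ and $|e(u)|\le4\int u\,d\rho$. In $\sigma_0(u\otimes v)$ the coefficient of $u(m)$, for $1<m<n$, is $v(-m+1)-v(-m-1)\ge0$. Hence
$$\sigma_0(u\otimes v)\ge-(u(1)+u(n))\,e(v).$$
Further, $\sigma_1(u\otimes v)\ge0$ and
$$\sigma_2(u\otimes v)\ge\Big(u(1)+u(n)+8\int u\,d\rho\Big)e(v)-2|e(u)|\,e(v)\ge(u(1)+u(n))\,e(v).$$
This proves the first inequality. The second follows because the map $(x,y)\mapsto(-y,-x)$ takes $\sigma$ to $-\sigma$.

(c) *We have $0\le\sigma(\mu\otimes1)=\sigma(1\otimes\mu)\le29$.*

The equality follows from the same symmetry. Note that $|\mu|\le1$, and that $0<\mu(m)\le4\rho(m)$ for $1\le m\le n$. The contribution of $\sigma_0$ telescopes and is at most 1. That of $\sigma_1$ is at most $\sum_{m<n}8\rho(m)/\rho(m+1)\le8$, and that of $\sigma_2$ is at most 20.

Let $\tau_k$ be the product of $g_1$ in coordinate $k$ and $\sigma$ in the other two coordinates. Put
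$$\nu=\theta\big[(n-1)\,g_1\otimes g_1\otimes g_1+\varepsilon(\tau_1+\tau_2+\tau_3)\big],\qquad\theta=\frac{r^4}{4n}.$$
All one-dimensional marginals of $\nu$ vanish. Since $|\tau_k(\{z\})|\le Cr^{-3}P_0(\{z\})$ for all $z$,
$$\max_z\frac{|\nu(\{z\})|}{P_0(\{z\})}=\theta r^{-3}(n+O(1))\in[r/8,r/2]$$
for small $r$. Thus $P$ is a probability, and $r/8\le\sup|\widetilde f|\le r/2$ by (21). Moreover $\|\nu\|\le C\theta(n+1/r)\le Cr^3$.

Let $F,G$ be separated. We may assume that $F$ depends only on coordinate $k$, and $G$ only on the other two. Then $\nu(F)=0$. By (a),
$$\tau_k(F_0G_0)\ge(n-1)\Delta F\Delta G.$$
For $i\ne k$, apply (b) with $v=F_0$ and $u=G|_{z_i=1}-G|_{z_i=-1}$. This gives $\tau_i(F_0G_0)\ge0$. Finally,
$$|(g_1\otimes g_1\otimes g_1)(F_0G_0)|\le\Delta F\Delta G.$$
So $\varepsilon\operatorname{Cov}_P(F,G)\ge0$ by (18), and Lemma 3 applies.

In (20) only $\tau_i$ and $\tau_j$ contribute. As $g_1(\mu)=2r$, property (c) gives
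$$\Gamma(X)\le C\theta r\le Cr^5/\lambda(r).$$
Take $r=c(\gamma\lambda(\gamma))^{1/5}$. Then $\lambda(r)/\lambda(\gamma)\to1/5$ as $\gamma\to0$. Hence $\Gamma(X)\le\gamma$ for a suitable $c$ and all small $\gamma$, while $\sup|\widetilde f|\ge r/8$.

*The case $d\ge4$.* The construction works for every $d\ge3$. Take $s=2$ and $\rho(1)=r$. For $i\neq j$ and a set $J$ of coordinates containing neither, let $\tau_{i,J,j}$ be the product measure with $g_1$ in place $i$, $e$ in place $j$, $\delta_1+\delta_{-1}$ in the places of $J$, and $\rho$ elsewhere. Put
$$\tau=\sum_{i,J,j}\Lambda^{d-|J|}\tau_{i,J,j},\qquad\Lambda=4^d(d4^{d+1}+1).$$
We claim that
$$\tau(F_0G_0)\ge\Delta F+\Delta G\quad\text{for separated } F,G. \tag{22}$$

Choose a partition $A,B$ of the coordinates such that, on $S^d$, $F$ is a function of those in $A$ and $G$ of those in $B$. For $i\in A$ and $J\subset A\setminus\{i\}$, let $F_{i,J}\ge0$ be the integral of $F$ against $g_1$ in place $i$, $\delta_1+\delta_{-1}$ on $J$, and $\rho$ elsewhere. Each $\tau_{i,J,j}(F_0G_0)$ factors into an integral of $F_0$ and an integral of $G_0$. For $i\in A$ there are three possibilities.

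* If $j\in B$, the term is nonnegative. It equals $F_{i,J}\,e_j(G)$ when $J\subset A$.
* If $j\in A$ and $J\subset A$, it vanishes, since $P_0(G_0)=0$.
* If $j\in A$ and $J\not\subset A$, its absolute value is at most $4\cdot2^dF_{i,J\cap A}$, since $|e|\le4\rho$.

In the last case $|J|>|J\cap A|$, and at most $d2^d$ terms share the same $i$ and $J\cap A$. By (19), the terms of $\tau(F_0G_0)$ with $i\in A$ therefore sum to at least
$$\sum_{i\in A}\ \sum_{J\subset A\setminus\{i\}}\Lambda^{d-|J|-1}\big(4^{-d}\Lambda-d4^{d+1}\big)F_{i,J}\ \ge\ \sum_{i\in A}F_{i,A\setminus\{i\}}\ \ge\ \Delta F .$$
The terms with $i\in B$ give at least $\Delta G$ in the same way. This proves (22).

Let $\omega$ be the sum, over $i<j$, of the product measures with $e$ in places $i,j$ and $\rho$ elsewhere. By (19), $\omega(F_0G_0)\ge4^{-2d}$ for separated $F,G$. Put
$$\nu=\theta\big[\delta_{\mathbf 0}-\delta_{-\mathbf 1}+\varepsilon(\tau+r\omega)\big],\qquad0<\theta\le c_0r^d, \tag{23}$$
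where $c_0$ is a small constant depending on $d$. Then $\|\nu\|\le C\theta$, so $P$ is a probability and the norm condition of Lemma 3 holds.

By monotonicity, $|(\delta_{\mathbf 0}-\delta_{-\mathbf 1})(F_0G_0)|\le\Delta F+\Delta G$. Thus (18) and (22) give, for separated $F,G$,
$$\varepsilon\operatorname{Cov}_P(F,G)\ge4^{-2d}\theta r-C\theta^2\ge0,$$
and Lemma 3 applies.

Each marginal of $P$ is $\rho+\theta(\delta_0-\delta_{-1})$, so any $a\in[\theta,r]$ is admissible in the smoothing. The measure $\tau_{i,J,j}$ contributes to (20) only for the pair $\{i,j\}$. Since $\mu(0)=0$, $|\mu(\pm1)|\le2r$ and $|\mu|\le2$, we obtain
$$\Gamma(X)\le C\theta r. \tag{24}$$

Now take $a=r$ and $\theta=c_1r^{d+1}$ with $c_1$ small. Formula (21), used at $z=\mathbf 0$ for the lower bound, gives
$$c_1r/2\le(\theta-\theta^d)r^{-d}\le\sup|\widetilde f|\le C\theta r^{-d}\le r/2 .$$
Also $\Gamma(X)\le Cr^{d+2}$. The choice $r=c\gamma^{1/(d+2)}$ completes the proof. □

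*Remark 2.* The gain over the exponent $1/(d+3)$ depends on condition (1). In (23) keep $a=r$ fixed, take $\theta=t^{d+1}$, and consider $tX$ as $t\to0$. Its function $\widetilde f$ has bounded Lipschitz constant and supremum of order $t$, while $\Gamma(tX)=O(t^{d+3})$. So no bound depending only on $d$, $L$ and $\Gamma$ can have an exponent larger than $1/(d+3)$.

## 4. Applications

Theorem 1 requires no joint density. It therefore limits how much mass an associated vector with small covariances can place in a very small cube. A bound of order $\gamma/h^2$ in (3) would give the exponent $d/(d+2)$ below.

**Theorem 4.** *Let $d\ge3$, and let $X$ be a PA or NA vector satisfying (1) with $M=1$ and $\Gamma(X)\le\gamma$, where $\gamma>0$. Then, for all $h>0$,*
$$\sup_xP(X\in Q_h(x))\le C\Big(h^d+(\gamma\lambda(\gamma))^{d/(d+1)}\Big). \tag{25}$$
*The exponent $d/(d+1)$ cannot be increased in either class.*

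PROOF. Let $b=\max\big(2h,(\gamma\lambda(\gamma))^{1/(d+1)}\big)$. Then $b\ge\min(\gamma,1)$, so $\lambda(b)\le\lambda(\gamma)$. If $T$ is uniform on $x-[0,b]^d$, the cube $Q_b(T)$ contains $Q_h(x)$ with probability at least $2^{-d}$. By Theorem 1,
$$P(X\in Q_h(x))\le b^d+2^dE|\Psi_b(T)|\le b^d+C\gamma\lambda(\gamma)/b,$$
which gives (25).

For the last assertion use (23) with $a=\theta=c_0r^d$. The cube $I_0^d$ has side $h=2\theta$ and probability $\theta$. By (24), $\Gamma(X)\le C\theta^{(d+1)/d}$. Since $h^d=o(\theta)$ as $r\to0$, no larger exponent is possible. □
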